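# A Short Proof of the Regret Bound for Online Time Series Prediction with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Anava, Hazan and Zeevi (2015) that an efficient online algorithm competes with the best recursive autoregressive predictor, even when an adversary chooses both the signal and the missing observations. The original proof expands the predictor into exponentially many products indexed by paths. We replace this expansion by an induction whose step is one application of the distributive law. The resulting proof is self-contained, and it gives the full theorem for the same algorithm, learning rate and comparison class.

## 1. Introduction

An autoregressive (AR) predictor forecasts a signal by a linear combination of its last $p$ values. When one of these values is missing, the predictor can substitute its own earlier forecast. This makes the forecast a polynomial in the AR coefficients, so the loss need not be convex in them.

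Anava et al. (2015) showed that one can nevertheless compete with the best such predictor, by running gradient descent in a larger feature space. The optimization part of their argument is standard. The difficulty is to show that every recursive predictor is a linear function of the features, with one bounded weight vector serving all patterns of missing data.

In this paper we show that the difficulty disappears if one proves slightly more. A recursive predictor uses its coefficients twice: to fill the gaps, and to read a forecast off the completed data. We let the second use have its own, arbitrary, vector of coefficients. The enlarged family is closed under removal of the newest observation, and so it can be handled by induction.

### 1.1. Informal Statement of Our Results

Let $F$ be the number of revealed observations and $d$ the length of the window that the learner examines. Set $D=2^{d/2}$, and let $G$ bound the gradients of the losses. We prove the following.

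**Theorem 3.1 (informal).** *The algorithm of Anava et al. (2015) has regret at most $\frac32GD\sqrt F$ against every recursive AR predictor with coefficients in $[-1,1]^p$.*

The original bound is $3GD\sqrt F$. The better constant comes only from the accounting in the gradient descent analysis. Our contribution is the argument that linearizes the predictor.

### 1.2. Related Work

The model, the features, the algorithm, its kernel implementation and the theorem are all due to Anava et al. (2015), who extend the online treatment of time series in Anava et al. (2013). Their proof singles out *valid* paths among *semi-valid* ones, introduces a second feature map supported on the valid paths, and compares the optima for the two maps. It then assigns to each path a product of coefficients determined by its gaps, and matches these products with the terms of the unrolled recursion. Our proof has none of these steps. In particular, it never determines which products occur in a forecast.

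The use of improper learning for missing data is credited there to Hazan et al. (2015). The predictors in that work also have a read-out vector separate from the parameters that account for missing entries, but they are linearized by a full expansion over sequences of indices. Removing one variable at a time is the idea of Horner's rule, and recursive constructions of product features are familiar from work on kernels (e.g., Takimoto & Warmuth, 2003). The guarantee for lazy gradient descent is standard (Nesterov, 2009; Shalev-Shwartz, 2012). Anava et al. (2015) quote it, and we include the usual potential argument, specialized to a ball.

Later work on the problem includes the experimental study of Chen et al. (2019) and an article by Yang et al. (2019), whose text we have not seen. We know of no earlier proof of the theorem other than the original one.

## 2. Preliminaries and Model

### 2.1. Problem Definition

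In round $t=1,\dots,T$ the learner announces a forecast $\tilde X_t$. If $X_t$ is then revealed, the learner pays $\ell_t(X_t,\tilde X_t)$, where $\ell_t$ is convex and differentiable in its second argument. Otherwise it pays nothing and learns nothing. We write $\mathbf 1\{X_t\}$ for the indicator that $X_t$ is revealed, and put $F_t=\sum_{\tau=1}^t\mathbf 1\{X_\tau\}$ and $F=F_T$. The values at times $t\le0$ form a revealed initial history, for instance all zeros.

We record what is seen at time $t$ by the pair
$$
(x_t,m_t)=\begin{cases}(X_t,0)&\text{if $X_t$ is revealed,}\\(0,1)&\text{if $X_t$ is missing.}\end{cases}
$$
For $\alpha\in\mathcal K=[-1,1]^p$, the recursive predictor and its completed series $Z$ are defined by $Z_t=X_t$ for $t\le 0$ and, for $t\ge1$,
$$
\tilde X_t^{\mathrm{REC}}(\alpha)=\sum_{k=1}^p\alpha_kZ_{t-k},\qquad Z_t=x_t+m_t\tilde X_t^{\mathrm{REC}}(\alpha).\tag{1}
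$$
The regret is
$$
\mathcal R_T=\sum_{t=1}^T\ell_t(X_t,\tilde X_t)\mathbf 1\{X_t\}-\min_{\alpha\in\mathcal K}\sum_{t=1}^T\ell_t\big(X_t,\tilde X_t^{\mathrm{REC}}(\alpha)\big)\mathbf 1\{X_t\}.
$$

### 2.2. Our Assumptions

We keep the two assumptions of the original theorem.

**(A1)** The signal takes values in $[-1,1]$. This serves only to make a gradient bound available in advance.

**(A2)** Every interval $t-d,\dots,t-1$ contains $p$ consecutive revealed times.

All our inequalities hold for each individual sequence, so the adversary may be adaptive.

## 3. Our Approach

Consider any linear combination of the completed values in a window. The newest completed value is $x+m\cdot(\text{a linear combination of older ones})$. Hence the whole combination has the form
$$
\text{constant}\cdot x\;+\;(\text{a combination of older values})\;+\;m\cdot(\text{another such combination}).
$$
The feature vector splits into three blocks in the same way. The proof matches the two decompositions.

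### 3.1. Notation and Definitions

A *window* is a finite list of pairs $(x,m)$, newest first. We write $W=((x,m),V)$ when $W$ has newest pair $(x,m)$ and remainder $V$. The window at time $t$ is
$$
W_t=\big((x_{t-1},m_{t-1}),\dots,(x_{t-d},m_{t-d})\big).
$$
We extend $\alpha$ by zeros to an infinite sequence. For a sequence $\beta$ and a vector $z\in\mathbb R^j$, we write $\langle\beta,z\rangle=\sum_{k=1}^j\beta_kz_k$. All norms are Euclidean.

**Definition 1.** A window $W$ of length $j$ has a *completion* $z_\alpha(W)\in\mathbb R^j$ and a *feature vector* $\Phi(W)\in\mathbb R^{2^j-1}$. Both are empty if $j=0$. For $W=((x,m),V)$ they are the concatenations
$$
z_\alpha(W)=\big(x+m\langle\alpha,z_\alpha(V)\rangle,\ z_\alpha(V)\big),\qquad
\Phi(W)=\big(x,\ \Phi(V),\ m\,\Phi(V)\big).\tag{2}
$$

Thus $z_\alpha(W)$ is the result of running (1) inside the window, with zeros before it.

The map $\Phi$ is the feature map of Anava et al. (2015, Definition 2), up to a fixed ordering of coordinates. Indeed, they index coordinates by nonzero binary strings $b$. If the last $1$ of $b$ is at position $k$, the coordinate equals the value at lag $k$ when that value is revealed and all lags $i<k$ with $b_i=0$ are missing. Otherwise it is zero. The strings $(1,0,\dots,0)$, $(1,b')$ and $(0,b')$, with $b'\ne0$, therefore give the three blocks in (2). We mention this only to identify the algorithm; the proof uses (2) alone.

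### 3.2. Algorithm and Analysis

Define the convex functions
$$
f_t(w)=\ell_t\big(X_t,\langle w,\Phi(W_t)\rangle\big)\mathbf 1\{X_t\}.
$$
Given a radius $D$, let $G>0$ satisfy $\|\nabla f_t(w)\|\le G$ for all $t$ and all $\|w\|\le D$. With $D=2^{d/2}$, the following is Algorithm 2 of Anava et al. (2015), with their learning rate.

> **Algorithm 1** (lazy online gradient descent on the features)
>
> Start with $w^1=0$ and $\theta_0=0$. For $t=1,\dots,T$:
>
> 1. Predict $\tilde X_t=\langle w^t,\Phi(W_t)\rangle$.
> 2. Set $\theta_t=\theta_{t-1}+\nabla f_t(w^t)$.
> 3. If $F_t=0$, set $w^{t+1}=0$. Otherwise set
> $$w^{t+1}=\frac{-\eta_t\theta_t}{\max\{1,\eta_t\|\theta_t\|/D\}},\qquad\text{where }\eta_t=\frac{D}{G\sqrt{F_t}}.$$

We first record the standard guarantee, which has nothing to do with time series.

**Lemma 1.** *If $\|u\|\le D$, then $\sum_{t=1}^T\big(f_t(w^t)-f_t(u)\big)\le\frac32GD\sqrt F$.*

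*Proof.* Rounds without feedback change neither the sum nor the iterate, and the case $F=0$ is trivial. Number the remaining rounds $n=1,\dots,F$, and write their iterates as $Dv_n$ and their gradients as $Gg_n$. With $s_n=g_1+\dots+g_n$, we have $\|g_n\|\le1$, $v_1=0$ and $v_{n+1}=-s_n/r_n$, where $r_n=\max\{\sqrt n,\|s_n\|\}$. Put
$$
P_n=\min_{r\ge\sqrt n}\Big(\frac{\|s_n\|^2}{r}+r\Big).
$$
The minimum is attained at $r_n$. Also $P_1\le2$ and $P_F\ge2\|s_F\|$. Let $\delta_n=\sqrt{n+1}-\sqrt n$. Taking $r=r_n+\delta_n$ in the definition of $P_{n+1}$ gives
$$
P_{n+1}\le\frac{\|s_n+g_{n+1}\|^2}{r_n}+r_n+\delta_n\le P_n-2\langle g_{n+1},v_{n+1}\rangle+\frac1{\sqrt n}+\delta_n.
$$
Summing over $n<F$ and using $\sum_{n\le F}n^{-1/2}\le2\sqrt F-1$, we obtain
$$
2\|s_F\|+2\sum_{n=1}^F\langle g_n,v_n\rangle\le2+(2\sqrt F-1)+(\sqrt F-1)=3\sqrt F.
$$
By convexity, the sum in the lemma is at most $GD\sum_n\langle g_n,v_n-u/D\rangle\le GD\big(\sum_n\langle g_n,v_n\rangle+\|s_F\|\big)$. ∎

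We now prove the main theorem.

**Theorem 3.1.** *Under (A1) and (A2), Algorithm 1 with $D=2^{d/2}$ satisfies*
$$
\mathcal R_T\le\frac32\,GD\sqrt{\sum_{t=1}^T\mathbf 1\{X_t\}}.
$$

*Proof.* Fix $\alpha\in\mathcal K$. The series $Z$ and the completion $z_\alpha(W_t)$ agree at the $p$ consecutive revealed times supplied by (A2). From then on they obey the same recursion of order $p$, so they agree at times $t-p,\dots,t-1$. Hence
$$
\tilde X_t^{\mathrm{REC}}(\alpha)=\langle\alpha,z_\alpha(W_t)\rangle.\tag{3}
$$

**Claim.** *For every $j\ge0$ and every sequence $\beta$ with entries in $[-1,1]$, there is $u\in[-1,1]^{2^j-1}$ such that $\langle\beta,z_\alpha(W)\rangle=\langle u,\Phi(W)\rangle$ for all windows $W$ of length $j$.*

For $j=0$ both sides vanish. For $j\ge1$, write $W=((x,m),V)$ and $\beta=(\beta_1,\beta')$. By (2),
$$
\langle\beta,z_\alpha(W)\rangle=\beta_1x+\langle\beta',z_\alpha(V)\rangle+m\,\langle\beta_1\alpha,z_\alpha(V)\rangle.\tag{4}
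$$
Both $\beta'$ and $\beta_1\alpha$ have entries in $[-1,1]$, so the induction hypothesis provides vectors $u'$ and $u''$ for them. Since $\Phi(W)=(x,\Phi(V),m\Phi(V))$, the vector $u=(\beta_1,u',u'')$ proves the claim.

Now take $j=d$ and $\beta=\alpha$. The resulting $u$ has $\|u\|^2\le2^d-1<D^2$. By (3), it satisfies $\langle u,\Phi(W_t)\rangle=\tilde X_t^{\mathrm{REC}}(\alpha)$ for every $t$. Thus $\sum_tf_t(u)$ is the total loss of the predictor $\alpha$, and Lemma 1 gives the theorem. ∎

### 3.3. Efficient Implementation of Algorithm 1

The kernel implementation of Anava et al. (2015) also follows from (2), with no counting of paths. For windows of equal length put $K(W,\bar W)=\langle\Phi(W),\Phi(\bar W)\rangle$. If $W=((x,m),V)$ and $\bar W=((\bar x,\bar m),\bar V)$, then
$$
K(W,\bar W)=x\bar x+(1+m\bar m)\,K(V,\bar V).
$$
So one kernel value costs $O(d)$ arithmetic operations.

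Let $e_t$ be the derivative of $\ell_t(X_t,\cdot)$ at $\tilde X_t$ if $X_t$ is revealed, and $0$ otherwise. Then $\theta_t=\sum_{\tau\le t}e_\tau\Phi(W_\tau)$. With $a_t=\sum_{\tau<t}e_\tau K(W_\tau,W_t)$, we have
$$
\tilde X_t=\frac{-D\,a_t}{\max\{G\sqrt{F_{t-1}},\|\theta_{t-1}\|\}},\qquad
\|\theta_t\|^2=\|\theta_{t-1}\|^2+2e_ta_t+e_t^2K(W_t,W_t),
$$
where the forecast is $0$ if $F_{t-1}=0$. Round $t$ therefore takes $O(d(F_t+1))$ operations.

### 3.4. Some Extensions

Both extensions discussed by Anava et al. (2015) follow from the same proof.

First, (A2) was used only for (3). Without it, the regret bound holds against the predictors $\langle\alpha,z_\alpha(W_t)\rangle$, whose recursion is cut off after $d$ lags.

Second, their Corollary 3.2 reduces the radius to $\sqrt d$ for coefficients of magnitude at most $2^{-i/2}$ at lag $i$. Such vectors lie in the Euclidean unit ball, and the induction handles that entire ball.

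**Corollary 3.2.** *Under (A1) and (A2), Algorithm 1 with $D=\sqrt d$ has regret at most $\frac32G\sqrt{dF}$ against the recursive predictors with $\|\alpha\|\le1$.*

*Proof.* For finitely supported $\beta$, the vector constructed in the Claim satisfies $\|u\|^2\le j\|\beta\|^2$. This is clear for $j=0$, and inductively
$$
\|u\|^2\le\beta_1^2+(j-1)\big(\|\beta'\|^2+\beta_1^2\|\alpha\|^2\big)\le j\|\beta\|^2.
$$
Take $j=d$ and $\beta=\alpha$, and apply Lemma 1. ∎

## 4. An Illustrative Example

Take $d=3$, and in this section index $x$ and $m$ by lag. The features and the vector produced by the Claim are
$$
\begin{aligned}
\Phi&=(x_1;\ \ x_2,\ x_3,\ m_2x_3;\ \ m_1x_2,\ m_1x_3,\ m_1m_2x_3),\\
u&=(\beta_1;\ \ \beta_2,\ \beta_3,\ \beta_2\alpha_1;\ \ \beta_1\alpha_1,\ \beta_1\alpha_2,\ \beta_1\alpha_1^2).
\end{aligned}
$$
Let $p=2$ and $\beta=\alpha$. If nothing is missing, then $\langle u,\Phi\rangle=\alpha_1X_{t-1}+\alpha_2X_{t-2}$. If only $X_{t-1}$ is missing, the same $u$ gives
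$$
\langle u,\Phi\rangle=\alpha_1(\alpha_1X_{t-2}+\alpha_2X_{t-3})+\alpha_2X_{t-2},
$$
as (1) requires. The entries of $u$ are the products that the original proof has to enumerate. The induction needs only that a product of two numbers in $[-1,1]$ stays in $[-1,1]$.

## 5. Discussion and Conclusion

The regret bound of Anava et al. (2015) follows from identity (4) and the standard analysis of lazy gradient descent. Allowing an arbitrary read-out vector is what makes the induction close: even when $\beta=\alpha$, the right side of (4) involves a shift of $\alpha$ and a multiple of $\alpha$. As a by-product, the same algorithm and bound apply against predictors that fill gaps with one vector in $\mathcal K$ and forecast with another.

For the full class $\mathcal K$, the bound remains exponential in $d$. The original paper asks whether this dependence can be improved, and we do not address that question here.
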